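# On the uniform asymptotic linearity of rank statistics with square-integrable scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** R-estimation rests on Jurečková's theorem that rank statistics of regression residuals are asymptotically linear, uniformly over root-$n$ neighborhoods. That theorem requires the score function $\varphi$ to be a difference of monotone functions, whereas rank tests only require square-integrability. We show that, with exact scores, uniform linearity holds for *every* square-integrable $\varphi$, provided that the errors are i.i.d. with finite Fisher information and the regressors, fixed in number, have bounded third moments. It can fail if those moments diverge, however slowly. With the usual approximate scores, it fails in the two-sample problem for a generic continuous $\varphi$, and the undiscretized cross-information estimator recommended by Cassart, Hallin and Paindaveine is then inconsistent. With exact scores, bounded fourth moments and positive cross-information, we obtain a consistency rate for that estimator for every square-integrable $\varphi$, and its asymptotic representation when $\int_0^1u(1-u)\varphi'(u)^2\,du<\infty$.

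*AMS subject classifications:* Primary 62G20; secondary 62G05, 62J05.

*Keywords and phrases:* R-estimation, asymptotic linearity, exact scores, decoupling, discretization, cross-information.

## 1. Introduction

### 1.1. Two classes of score functions

The asymptotic theories of rank tests and of rank-based estimation both took shape in the 1960s, but not under the same assumptions. For tests, Hájek [6] found the natural one: the score function $\varphi$ need only be square-integrable. This accommodates the optimal scores $\varphi_f:=-(f'/f)\circ F^{-1}$ of all densities $f$ with finite Fisher information.

For estimation, a rank statistic has to be controlled at random values of the parameter. Jurečková [12] and Koul [15] achieved this in 1969. Write $S(t)$ for the statistic computed from the residuals at $\vartheta+n^{-1/2}t$, and $g$ for the error density. Their *uniform asymptotic linearity* property reads

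$$
\sup_{|t|\le M}\big|S(t)-S(0)+\mathcal J t\big|=o_{\rm P}(1),\qquad \mathcal J:=\int_0^1\varphi(u)\varphi_g(u)\,du. \tag{1.1}
$$

Jurečková's argument covers differences of monotone square-integrable functions. A generic square-integrable function, or even a generic continuous one, is not of that type. We know of no result deciding whether (1.1) holds on the whole of Hájek's class.

One might expect that it does not, since its parametric counterpart is false. Replace the rank scores with $\varphi\circ G$ evaluated at the residuals, where $\varphi(u)=|u-1/2|^{-1/4}$ and $g>0$. In a two-sample problem, the supremum is then infinite as soon as one residual crosses the median.

### 1.2. Discretization and cross-information quantities

The usual way around the difficulty is Le Cam's. Estimators are rounded to a grid of mesh $n^{-1/2}$, so that linearity is needed at finitely many points only.

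Cassart, Hallin and Paindaveine [2], extending [8], use this device to estimate the cross-information quantity $\mathcal J$. They move from a preliminary estimator in the direction of $S$ until the component of $S$ in that direction changes sign. They prove consistency for a discretized version of this search and recommend the undiscretized one for practice. They leave open its rate, its asymptotic distribution and its optimality. All these matters depend on the behavior of $S$ between the grid points.

### 1.3. Earlier results on asymptotic linearity

The literature falls into four groups.

(a) *Monotonicity.* For nondecreasing $\varphi$, $-S$ is a subgradient of Jaeckel's [11] convex dispersion, so that pointwise convergence implies uniform convergence; see [12, 17]. Noether's condition on the regressors then suffices (Heiler and Willers [10]).

(b) *Weighted empirical processes.* Koul's [16] approach needs less of $g$, but uses scores of bounded variation.

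(c) *Contiguity.* This gives linearity along deterministic sequences for all square-integrable scores, in very general models [7, 9]. Random arguments have to be discretized [18].

(d) *Analysis of the remainder.* Second-order expansions are available for Wilcoxon or smooth scores (Jurečková [13], Kersting [14], Omelka [19]). Tu, Wu, Zhang and Zhou [21] recently obtained Bahadur representations for non-monotone scores in growing dimension. They assume that $\varphi$ is bounded and piecewise Lipschitz, and that $(\log g)''$ is bounded.

### 1.4. The role of exact scores

We show that the answer depends on a choice usually regarded as asymptotically immaterial. With the *exact* scores $\mathrm E\,\varphi(U_{(r)})$, (1.1) holds for all square-integrable $\varphi$, under finite Fisher information and bounded third moments of the regressors. With the *approximate* scores $\varphi(r/(n+1))$, it fails in the two-sample problem for most continuous $\varphi$, in the sense of Baire category.

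The idea of the proof is as follows. Exact scores smooth $\varphi$. Ranking an observation against a random three quarters of the sample also smooths the scores, but less. We can therefore undo the second smoothing at the expense of part of the first. This represents $S$ as an average of placement statistics in the sense of Orban and Wolfe [20], and those are sums of conditionally independent terms.

Random splitting is a standard decoupling device [3], and the orthogonal expansions we use are classical [4]. The representation itself appears to be new. All proofs are in the appendices.

## 2. Uniform asymptotic linearity

### 2.1. Main result

Consider the model $Y_i=x_i^\top\vartheta+\varepsilon_i$, $i=1,\dots,n$, with $\vartheta\in\mathbb R^k$ and $k$ fixed.

**Assumption (A).**

(i) The $\varepsilon_i$ are i.i.d., with distribution function $G$ and absolutely continuous density $g$ such that $\mathcal I_g:=\int g'^2/g<\infty$.

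(ii) The $x_i$ are nonrandom, may depend on $n$, and satisfy $\sum_i x_i=0$ and $n^{-1}\sum_i x_ix_i^\top=I_k$.

For a full-rank design, the normalization in (ii) is only a reparametrization. Put
$$c_i:=n^{-1/2}x_i,\qquad \mu_q:=n^{-1}\sum_i|x_i|^q .$$
The residuals at $\vartheta+n^{-1/2}t$ are $Z_i(t):=\varepsilon_i-c_i^\top t$. Write $l\prec_t i$ if $Z_l(t)<Z_i(t)$, or if $Z_l(t)=Z_i(t)$ and $l<i$. Let $R_i(t)$ be the rank of $i$ in this order.

For $\varphi\in L^2(0,1)$, with norm $\|\varphi\|$, define

$$
S(t)=S_\varphi(t):=\sum_{i=1}^n c_i\,a_n(R_i(t)),\qquad a_n(r):=\mathrm E\,\varphi(U_{(r)}),
$$

where $U_{(1)}<\dots<U_{(n)}$ are uniform order statistics. Unless otherwise stated, these exact scores are used throughout. Denote the left-hand side of (1.1) by $\Delta_n(\varphi;M)$.

Let $\hat\varphi_j$ be the coefficients of $\varphi$ in the orthonormal Legendre basis $L_0,L_1,\dots$ of $L^2(0,1)$, and set

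$$
\omega_n(\varphi)^2:=\sum_{j\ge1}\min\Big\{1,\frac{j(j+1)}n\Big\}\,\hat\varphi_j^2 .
$$

Clearly $\omega_n(\varphi)\le\|\varphi\|$, and $\omega_n(\varphi)\to0$ for every $\varphi$.

**Proposition 2.1.** *Let Assumption (A) hold. For all $n\ge4$, $M>0$ and $\varphi\in L^2(0,1)$,*

$$
\mathrm E\,\Delta_n(\varphi;M)\le C\min\big\{\mu_3\|\varphi\|,\ \mu_4\,\omega_n(\varphi)\big\}, \tag{2.1}
$$

*where $C$ depends only on $k$ and on an upper bound for $M^2\mathcal I_g$. If $\mu_3=O(1)$, then $\mathrm E\,\Delta_n(\varphi;M)\to0$, so that (1.1) holds for every $\varphi\in L^2(0,1)$.*

To evaluate $\omega_n$, write $\mathcal E(\chi):=\int_0^1u(1-u)\chi'(u)^2du$ for locally absolutely continuous $\chi$. When finite, this equals $\sum_j j(j+1)\hat\chi_j^2$. Hence
$$\omega_n(\varphi)\le\|\varphi-\chi\|+(\mathcal E(\chi)/n)^{1/2};$$
in fact, $\omega_n$ is equivalent to a $K$-functional of Ditzian and Totik [5]. It follows that $\omega_n(\varphi)$ is

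- $O(n^{-1/2})$ if $\mathcal E(\varphi)<\infty$;
- $O(n^{-1/4})$ if $\varphi$ has bounded variation (replace steps with ramps of width $n^{-1/2}$);
- $O((\log\log n/n)^{1/2})$ for normal scores (truncate at $1/n$ and $1-1/n$).

### 2.2. Exact scores and third moments are needed

**Proposition 2.2.** *Let Assumption (A)(i) hold. Let $k=1$ and $n$ be even, with half of the $x_i$ equal to $1$ and the others to $-1$. Replace $a_n(r)$ with $\varphi(r/(n+1))$, or with $n\int_{(r-1)/n}^{r/n}\varphi$. For every $\varphi$ in a dense $G_\delta$ subset of $C[0,1]$, there is a subsequence of sample sizes along which*
$$\sup_{t\in T}S(t)\to\infty\quad\text{and}\quad\inf_{t\in T}S(t)\to-\infty$$
*in probability, for every nonempty open interval $T$.*

**Proposition 2.3.** *Let Assumption (A)(i) hold, and let $\kappa_n\to\infty$. There are regressors satisfying (A)(ii) with $k=1$, $\mu_3=O(\kappa_n)$, and $\mu_q=O(1)$ for all $0<q<3$, with the following property. For every $\varphi$ in a dense $G_\delta$ subset of $L^2(0,1)$, the exact-score remainder $\Delta_n(\varphi;1)$ is not bounded in probability.*

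These regressors satisfy Noether's condition, so Proposition 2.3 marks a real difference with monotone scores.

### 2.3. Beyond linear regression

Let the $\varepsilon_i$ be i.i.d. with some density $g$, and let the residuals be $Z_i(t)=\tau_i(\varepsilon_i,t)$. Here $\tau_i$, which may depend on $n$, is continuous, strictly increasing in its first argument, and such that $\tau_i(z,0)=z$. Suppose that $Z_i(t)$ has a density $g_{i,t}$, define $S$ as before, and fix $M$.

**Assumption (A′).** The weights $x_i$ satisfy (A)(ii) with $\mu_3=O(1)$. Moreover,

(i) $\sup_{|t|\le M}\|\sqrt{g_{i,t}}-\sqrt g\|_{L^2}\le n^{-1/2}d_i$, where $n^{-1}\sum_i d_i^3=O(1)$;

(ii) there are $\ell_i:(0,1)\to\mathbb R^k$ with $n^{-1}\sum_i\|\ell_i\|^2=O(1)$ and
$$\sup_{|t|\le M}\sum_i\Big\|\sqrt{g_{i,t}}-\sqrt g+\tfrac12n^{-1/2}\,t^\top\ell_i(G)\sqrt g\Big\|_{L^2}^2\to0;$$

(iii) whatever $n$ and the values of the errors, the sets $\{(i,l):l\prec_t i\}$, $|t|\le M$, form a class of Vapnik–Chervonenkis (VC) dimension at most $v$.

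**Proposition 2.4.** *Under Assumption (A′), for every $\varphi\in L^2(0,1)$,*
$$
\mathrm E\sup_{|t|\le M}|S(t)-S(0)+\mathbf J_nt|\to0,\qquad \mathbf J_n:=\frac1n\sum_i x_i\int_0^1\varphi\,\ell_i^\top .
$$

An example is heteroscedastic regression, where $Z_i(t)=(\varepsilon_i-n^{-1/2}p_i^\top t)/(1+n^{-1/2}q_i^\top t)$. Suppose that $g$ has finite Fisher information for location and scale, and that the $p_i$ and $q_i$ have bounded third moments. For large $n$, (i) and (ii) then follow from quadratic mean differentiability. Condition (iii) holds because the order of two residuals is given by the sign of a quadratic polynomial in $t$.

## 3. Estimation without discretization

We return to linear regression and suppose that $\mathcal J>0$. The following assumption is the one made in [2].

**Assumption (B).** The estimator $\hat\vartheta$ is such that $\hat t:=n^{1/2}(\hat\vartheta-\vartheta)$ and $1/|S(\hat t)|$ are $O_{\rm P}(1)$.

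The undiscretized estimator of [2] and the corresponding one-step R-estimator are $\hat{\mathcal J}:=1/\hat\lambda$ and $\tilde\vartheta:=\hat\vartheta+n^{-1/2}\hat\lambda S(\hat t)$, where

$$
\hat\lambda:=\inf\big\{\lambda>0:\ S(\hat t)^\top S\big(\hat t+\lambda S(\hat t)\big)<0\big\}.
$$

They involve only the residuals at $\hat\vartheta+n^{-1/2}\lambda S(\hat t)$, hence are computable from the data. Put $\tilde t:=n^{1/2}(\tilde\vartheta-\vartheta)$.

**Proposition 3.1.** *Let Assumptions (A) and (B) hold, with $\varphi\in L^2(0,1)$ and $\mathcal J>0$.*

(i) *If $\mu_3=O(1)$, then $\hat{\mathcal J}-\mathcal J$ and $\tilde t-S(0)/\mathcal J$ are $o_{\rm P}(1)$. Hence $\tilde t$ is asymptotically $\mathcal N\big(0,\mathcal J^{-2}\|\varphi-\hat\varphi_0\|^2I_k\big)$.*

(ii) *If $\mu_4=O(1)$, both differences are $O_{\rm P}(\omega_n(\varphi))$.*

(iii) *With the approximate scores, score functions and subsequences of Proposition 2.2, on the contrary, $\hat{\mathcal J}\to\infty$ in probability. Yet Assumption (A) of [2] holds there, and so does (B) for any discretized root-$n$ consistent estimator.*

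Taking $\varphi=\varphi_f$ in (i) gives an undiscretized R-estimator that is efficient at $f$, for every $f$ with finite Fisher information. Part (iii) does not contradict the consistency result of [2]. It shows that the discretization of the search cannot be dropped under their assumptions alone.

Now suppose that $\mathcal E(\varphi)<\infty$. Let $h(u):=\int_u^1\varphi_g$, so that $h\circ G=g$, and put

$$
\alpha_1:=\varphi'h-\int_0^1\varphi'h,\qquad
\alpha_2(u):=\int_0^1(1\{u\le w\}-w)\,\varphi'(w)\varphi_g(w)\,dw,\qquad
\beta:=\int_0^1\varphi'h\,\varphi_g .
$$

With $U_i:=G(\varepsilon_i)$, let
$$\Gamma_n:=n^{-1/2}\sum_i\big[\alpha_1(U_i)\,x_ix_i^\top+\alpha_2(U_i)\,I_k\big].$$

**Proposition 3.2.** *Let Assumption (A) hold, with $\mu_4=O(1)$ and $\mathcal E(\varphi)<\infty$. Uniformly in $|t|\le M$,*

$$
n^{1/2}\big(S(t)-S(0)+\mathcal Jt\big)=-\Gamma_nt+\frac\beta{2n}\sum_ix_i(x_i^\top t)^2+o_{\rm P}(1). \tag{3.1}
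$$

*If moreover $\mathcal J>0$ and Assumption (B) holds, then, with $e:=S(\hat t)/|S(\hat t)|$,*

$$
n^{1/2}(\hat{\mathcal J}-\mathcal J)=e^\top\Gamma_ne-\frac\beta{2n}\sum_i(x_i^\top e)^2\,x_i^\top(\hat t+\tilde t)+o_{\rm P}(1). \tag{3.2}
$$

In general, therefore, the limit depends on the preliminary estimator. It does not if $k=1$ and $\beta n^{-1}\sum_i x_i^3\to0$. If in addition $\mu_4\to\mu$ and $\max_i x_i^4=o(n)$, Lindeberg's theorem gives a centered normal limit with variance
$$\|\alpha_1+\alpha_2\|^2+(\mu-1)\|\alpha_1\|^2 .$$

For Wilcoxon scores $\varphi(u)=u$, we have $\beta=0$, and this variance is $(\mu+3)\operatorname{Var}g(\varepsilon_1)$, in agreement with [13]. The efficiency bound for $\mathcal J=\int g^2$ is $4\operatorname{Var}g(\varepsilon_1)$; see [1]. It is attained only when $\mu=1$, as in the balanced two-sample problem.

## 4. Conclusion

With exact scores and regressors having bounded third moments, R-estimation requires no more of the score function than rank testing does, and needs no discretization. Under the conditions of Section 3, the estimator of [2] also has an explicit rate and an asymptotic representation.

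Our argument uses the independence of the residuals at all parameter values, so it does not cover time series models. Proposition 3.2 does not cover normal scores, for which we obtain a rate only.

## Appendix A: Two lemmas

Let $n\ge4$ and $\omega_n:=\omega_n(\varphi)$. Put
$$m:=\lfloor3n/4\rfloor,\qquad N:=m+1,\qquad \pi:=1-m/n\ge1/4.$$
Let $B$ be a uniformly distributed $m$-element subset of $\{1,\dots,n\}$, independent of the data, and write $\mathrm E_B$ for the average over $B$. The *placement* of $i\notin B$ is
$$P_i(t):=\#\{l\in B:l\prec_t i\}.$$

**Lemma A.1.** *There is a function $b$ on $\{0,\dots,m\}$ with the following properties.*

(i) $\sum_{p}b(p)^2\le N\|\varphi\|^2$ *and* $\sum_{r=1}^m r(N-r)\,(b(r)-b(r-1))^2\le Nn\,\omega_n^2$.

(ii) *If $U$ is uniform and $P$ given $U$ is binomial $(m,U)$, then* $\mathrm E[b(P)-\varphi(U)]^2\le2\omega_n^2$.

(iii) *For all data and all $t$,*
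$$\Big|S(t)-\pi^{-1}\mathrm E_B\sum_{i\notin B}c_i\,b(P_i(t))\Big|\le4\omega_n .$$

(iv) *If $\varphi$ is a fixed polynomial, the difference in (iii) vanishes for large $n$, and $b(p)=\varphi(p/m)+O(1/n)$ uniformly in $p$.*

*Proof.* Let $R^{(\nu)}$ be the rank of $U_1$ among i.i.d. uniform variables $U_1,\dots,U_\nu$. Let $Q_{j,\nu}$, $0\le j<\nu$, be the orthonormal polynomials for the uniform distribution on $\{1,\dots,\nu\}$. All leading coefficients are taken positive. We have

$$
\mathrm E[U_1^j\mid R^{(\nu)}=r]=\prod_{l=1}^j\frac{r+l-1}{\nu+l},\qquad
\mathrm E\Big[\prod_{l=1}^j(R^{(\nu)}-l)\,\Big|\,U_1\Big]=U_1^j\prod_{l=1}^j(\nu-l).
$$

The two conditional expectation operators are adjoint and do not raise degrees, so they are diagonal in the two orthonormal bases. Comparing leading coefficients gives, for $j<\nu$,

$$
\mathrm E[L_j(U_1)\mid R^{(\nu)}]=s_{j,\nu}Q_{j,\nu}(R^{(\nu)}),\qquad
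\mathrm E[Q_{j,\nu}(R^{(\nu)})\mid U_1]=s_{j,\nu}L_j(U_1), \tag{A.1}
$$

where $s_{j,\nu}^2:=\prod_{l=1}^j(\nu-l)/(\nu+l)$. The first expectation vanishes for $j\ge\nu$. In particular, $a_n=\sum_{j<n}s_{j,n}\hat\varphi_jQ_{j,n}$.

Given $R^{(n)}$, the rank $R^{(N)}$ is independent of $U_1$. It follows that

$$
\mathrm E[Q_{j,N}(R^{(N)})\mid R^{(n)}]=\frac{s_{j,N}}{s_{j,n}}\,Q_{j,n}(R^{(n)}). \tag{A.2}
$$

Indeed, both sides have conditional expectation $s_{j,N}L_j(U_1)$ given $U_1$, and the second operator in (A.1) is injective. Define

$$
b(p):=\sum_{j\le n/4}\rho_j\hat\varphi_j\,Q_{j,N}(p+1),\qquad \rho_j:=s_{j,n}^2/s_{j,N}.
$$

Note that $\log s_{j,\nu}=-\sum_{l\le j}\operatorname{artanh}(l/\nu)$. For $l\le n/4$ we have $l/N\le1/3$, hence $\operatorname{artanh}(l/N)\le9l/(8N)\le3l/(2n)$. Also $\operatorname{artanh}(l/n)\ge l/n$. Therefore

$$
\rho_j^2\le\exp\big(-j(j+1)/(2n)\big). \tag{A.3}
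$$

(i) The first bound follows from $\rho_j\le1$. For the second, the quadratic form $\sum_r r(N-r)(f(r+1)-f(r))^2$ on $\{1,\dots,N\}$ is that of the symmetric operator
$$f\mapsto (r-1)(N-r+1)(f(r)-f(r-1))-r(N-r)(f(r+1)-f(r)).$$
This operator maps $r^j$ to $j(j+1)r^j$ plus terms of lower degree. So $Q_{j,N}$ is an eigenfunction with eigenvalue $j(j+1)$, and the sum in (i) equals $N\sum_{j\le n/4}j(j+1)\rho_j^2\hat\varphi_j^2$. Now use (A.3) and $ye^{-y/2}\le\min(1,y)$.

(ii) By (A.1), the expectation equals
$$\sum_{j\le n/4}(1+\rho_j^2-2s_{j,n}^2)\hat\varphi_j^2+\sum_{j>n/4}\hat\varphi_j^2.$$
We have $1-s_{j,n}^2\le\min\{1,j(j+1)/n\}$, and this minimum is at least $1/2$ when $j>n/4$.

(iii) Given the data and $i\notin B$, the variable $P_i(t)+1$ has the law of $R^{(N)}$ given $R^{(n)}=R_i(t)$. By (A.2), the average in (iii) is therefore the rank statistic with scores $\sum_{j\le n/4}s_{j,n}\hat\varphi_jQ_{j,n}$. For $j>n/4$ we have $s_{j,n}^2\le e^{-n/16}$. Since $|\sum_i c_iy_i|^2\le\sum_i y_i^2$, the omitted terms contribute at most $(2ne^{-n/16})^{1/2}\omega_n\le4\omega_n$.

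(iv) For large $n$, no term is omitted. Then $b$ is a polynomial of fixed degree in $p/m$, whose Bernstein polynomial is $\sum_j s_{j,n}^2\hat\varphi_jL_j=\varphi+O(1/n)$. On polynomials of fixed degree, the Bernstein operator is the identity up to $O(1/n)$. $\square$

The second lemma is stated for residuals $Z_i(t)=\tau_i(\varepsilon_i,t)$ as in Section 2.3. From now on, $t$ ranges over $|t|\le M$. Let $T_i$ be the interval $\{Z_i(t):|t|\le M\}$, and put $\zeta:=\sqrt{mG}$ and $\tilde\zeta:=\sqrt{m(1-G)}$. Suppose that there are constants $\delta_i\ge\max(1,|x_i|)$ such that

$$
|\zeta(z)-\zeta(\varepsilon_i)|\le\delta_i\quad\text{and}\quad|\tilde\zeta(z)-\tilde\zeta(\varepsilon_i)|\le\delta_i\qquad\text{for all }z\in T_i. \tag{A.4}
$$

Write $\bar\mu_q:=n^{-1}\sum_i\delta_i^q$, $\sigma_3:=\|\varphi\|$ and $\sigma_4:=\omega_n$. Denote by $\mathrm E^*$ and $\|\cdot\|_*$ the conditional expectation and conditional $L^2$ norm given $B$ and $(\varepsilon_l)_{l\in B}$.

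For $i\notin B$, call an integer *accessible to $i$* if, for some $z\in T_i$ and some $t$, it lies between $\#\{l\in B:Z_l(t)<z\}$ and $\#\{l\in B:Z_l(t)\le z\}$. Put
$$F_i:=\max\{|b(p)-b(p')|:p,p'\text{ accessible to }i\},\qquad X_i(t):=c_i\big[b(P_i(t))-b(P_i(0))\big].$$

**Lemma A.2.** *Assume (A.4) and (A′)(iii). For each fixed $B$ and $q\in\{3,4\}$,*

$$
(\mathrm EF_i^2)^{1/2}\le C\delta_i^{q-2}\sigma_q,\qquad
\mathrm E\sup_t\Big|\sum_{i\notin B}\big(X_i(t)-\mathrm E^*X_i(t)\big)\Big|\le C\bar\mu_q\sigma_q,
$$

*where $C$ depends only on $k$, $v$ and an upper bound for $\bar\mu_2$.*

*Proof.* *Step 1: blocks of ranks.* Let $j_0:=\lfloor\sqrt{m/2}\rfloor$. Starting from each end of $\{1,\dots,m\}$, cut off consecutive blocks of lengths $2j-1$, for $1\le j<j_0$, and call $j$ the index of the block. Give the index $j_0$ to the remaining middle block.

A block $K$ of index $j$ satisfies $j\le|K|\le8j$, and $r(N-r)\ge Nj^2/4$ for $r\in K$. For the middle block and the blocks to its left, also $j-1\le\sqrt r\le j+3$ for $r\in K$. We argue for these blocks. The others are handled in the same way, with $\tilde\zeta$ and $N-r$ in place of $\zeta$ and $r$.

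Put
$$V_K:=\sum_{r\in K}(b(r)-b(r-1))^2,\qquad b_K:=\max_{r\in K}\max\{|b(r)|,|b(r-1)|\}.$$
Then $b_K^2\le2|K|^{-1}\sum_{r\in K}b(r)^2+2|K|V_K$. Let $w_K:=V_K+b_K^2/|K|$ if $q=3$, and $w_K:=V_K$ if $q=4$. Lemma A.1(i) gives

$$
\sum_K|K|^2w_K\le Cn\sigma_q^2 . \tag{A.5}
$$

*Step 2: location of a block.* Let $H_K$ be the smallest closed interval containing the $r$th smallest of the $Z_l(t)$, $l\in B$, for all $r\in K$ and all $t$. Put
$$D_K:=1+\sup_{z\in H_K}|\zeta(z)-j|,\qquad \xi_l:=\zeta(\varepsilon_l),\qquad \delta^2:=m^{-1}\sum_{l\in B}\delta_l^2\le2\bar\mu_2 .$$
Note that $\mathrm P(\xi_l\le y)=y^2/m$ for $0\le y\le\sqrt m$.

If $\zeta<y$ somewhere on $H_K$, at least $(j-1)^2$ indices $l\in B$ satisfy $\xi_l\le y+\delta_l$. By Minkowski's inequality, the expected number of such indices is at most $(y+\delta)^2$.

If $\zeta>y$ somewhere on $H_K$, then $y<\sqrt m$, and at most $(j+3)^2$ indices $l\in B$ satisfy $\xi_l\le y-\delta_l$. The expected number of such indices is at least $(y-\delta)_+^2$.

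For a sum $W$ of independent indicators, Chernoff's bound implies that each tail of $\sqrt W-\sqrt{\mathrm EW}$ beyond $y$ has probability at most $e^{-y^2}$. Hence

$$
\mathrm P(D_K>4+\delta+y)\le2e^{-y^2},\qquad y\ge0. \tag{A.6}
$$

Say that $i$ *meets* $K$ if $T_i\cap H_K\ne\emptyset$. This implies

$$
|\xi_i-j|\le D_K+\delta_i. \tag{A.7}
$$

Call $i$ *inner* if both $\zeta(\varepsilon_i)$ and $\tilde\zeta(\varepsilon_i)$ exceed $2\delta_i$. For inner $i$, (A.7) forces $\delta_i<j+D_K$. Since $\mathrm P(|\xi_i-j|\le y)\le4y(j+y)/m$, we obtain, for $i\notin B$,

$$
\mathrm P^*(i\text{ meets }K)\le CD_K^2\delta_i^2\,\frac jn,\qquad
\mathrm P^*(i\text{ is inner and meets }K)\le CD_K^2\delta_i\,\frac jn. \tag{A.8}
$$

Let $B_K$ be the set of $l\in B$ that meet $K$. For a fixed integer $d\ge1$, the count $\#\{l\in B:|\xi_l-j|\le d+\delta_l\}$ is a sum of independent indicators with mean at most $Cd^2j$. Its $L^2$ norm is therefore at most $Cd^2j$ as well. Split according to the value $d$ of $\lceil D_K\rceil$, and use the Cauchy–Schwarz inequality and (A.6). This gives

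$$
\mathrm ED_K^4\le C,\qquad \mathrm E\big[D_K^4\,|B_K|\big]\le Cj. \tag{A.9}
$$

*Step 3: increments of $b$.* Let $\nu_K(p):=\#\{r\in K:r\le p\}$. We claim that, for $p$ and $p'$ accessible to $i$,

$$
|b(p)-b(p')|^2\le C\delta_i^{q-3}\sum_{K\text{ met by }i}D_K^2\,w_K\,|\nu_K(p)-\nu_K(p')|. \tag{A.10}
$$

If $i$ does not meet $K$, then $T_i$ lies on one side of $H_K$, so that $\nu_K(p)=\nu_K(p')$. The difference $b(p)-b(p')$ is a sum of contributions from the blocks. The square of the contribution from $K$ is at most $V_K|\nu_K(p)-\nu_K(p')|$.

Let $q=3$. At most two blocks are partly crossed. The fully crossed blocks are consecutive, and together contribute at most $b_{K'}+b_{K''}$, where $K'$ and $K''$ are the first and the last of them. For those two blocks, $|\nu_K(p)-\nu_K(p')|=|K|$. This proves (A.10).

Let $q=4$. Then (A.10) follows from the Cauchy–Schwarz inequality, because (A.7) gives
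$$\sum_{K\text{ met by }i}D_K^{-2}\le2\sup_{y}\sum_{j\ge1}\max\{1,|y-j|-\delta_i\}^{-2}\le C\delta_i .$$

Now bound $|\nu_K(p)-\nu_K(p')|$ by $|K|$ in (A.10), and use (A.8), (A.9) and (A.5). We get $\mathrm EF_i^2\le C\delta_i^{q-1}\sigma_q^2$. Since $q-1\le2(q-2)$, the first assertion follows.

*Step 4: chaining.* The processes $X_i$, $i\notin B$, are conditionally independent. By symmetrization, it suffices to bound $\mathrm E\sup_t|\sum_{i\notin B}\eta_iX_i(t)|$, where the $\eta_i$ are independent random signs.

An index fails to be inner with probability at most $8\delta_i^2/m$. By the Cauchy–Schwarz inequality, such indices contribute at most
$$C\sum_i|c_i|\,n^{-1/2}\delta_i\,(\mathrm EF_i^2)^{1/2}\le C\bar\mu_q\sigma_q .$$

To treat the inner indices, note that each member of $B\setminus B_K$ stays on one side of $H_K$ for all $t$. Let $n_K$ be the number that stay below. At every $t$, the members of $B$ whose ranks within $B$ belong to $K$ are the members of $B_K$ whose ranks within $B_K$ belong to $K-n_K$. Hence
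$$\nu_K(P_i(t))=\nu_K\big(n_K+\#\{l\in B_K:l\prec_t i\}\big).$$
The function $\nu_K$ is 1-Lipschitz, so (A.10) yields

$$
\sum_{i\text{ inner}}|X_i(s)-X_i(t)|^2\le\sum_{i,l}u_{il}\,\big|1\{l\prec_s i\}-1\{l\prec_t i\}\big|.
$$

Here the weights $u_{il}\ge0$ do not depend on $s$ or $t$, and their total mass is

$$
\Lambda:=C\sum_{i\text{ inner}}|c_i|^2\delta_i^{q-3}\sum_{K\text{ met by }i}D_K^2\,w_K\,|B_K| .
$$

In $L^2$ of any probability measure, a class of sets of VC dimension at most $v$ can be covered by $(2/\epsilon)^{C}$ balls of radius $\epsilon\le1$ [22, Theorem 2.6.4]. Apply this to the measure $u_{il}/\Lambda$. Given the data, Dudley's entropy bound [22, Corollary 2.2.8] shows that the expected supremum of the sum over inner indices is at most $C\sqrt\Lambda$.

Finally, the second part of (A.8), together with (A.9) and (A.5), gives $\mathrm E\Lambda\le C\bar\mu_q\sigma_q^2$. Since $\bar\mu_q\ge1$, the second assertion follows. $\square$

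## Appendix B: Proofs of Propositions 2.1 and 2.4

Put $\psi_t(z):=b(\#\{l\in B:Z_l(t)<z\})$. Then

$$
\sum_{i\notin B}\mathrm E^*X_i(t)=\Big(\sum_{i\notin B}c_i\Big)\int(\psi_t-\psi_0)\,g+\sum_{i\notin B}c_i\int\psi_t\,(g_{i,t}-g). \tag{B.1}
$$

The first integral is at most $\|F_{i_0}\|_*$ in absolute value, for any $i_0\notin B$. We may choose $i_0$ with $\delta_{i_0}^2\le4\bar\mu_2$. Since $\sum_i c_i=0$, we also have $\mathrm E_B|\sum_{i\notin B}c_i|^2\le k$. Lemmas A.1(iii) and A.2 thus give, for $q=3,4$,

$$
\mathrm E\sup_t\Big|S(t)-S(0)-\pi^{-1}\mathrm E_B\sum_{i\notin B}c_i\int\psi_t\,(g_{i,t}-g)\Big|\le C\bar\mu_q\sigma_q. \tag{B.2}
$$

Put $F_i^+:=F_i+|\psi_0(\varepsilon_i)-\varphi(G(\varepsilon_i))|$. By Lemmas A.1(ii) and A.2,

$$
\mathrm E\|F_i^+\|_*\le C\delta_i^{q-2}\sigma_q. \tag{B.3}
$$

**Proof of Proposition 2.1.** The Cauchy–Schwarz inequality gives $g^2\le\mathcal I_g\min(G,1-G)$. Hence $\sqrt G$ and $\sqrt{1-G}$ are Lipschitz with constant $\mathcal I_g^{1/2}/2$. So (A.4) holds with $\delta_i=(1+M\mathcal I_g^{1/2})(1+|x_i|)$, and then $\bar\mu_q\le C\mu_q$.

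The sets $\{t:l\prec_t i\}$ are half-spaces, possibly degenerate. Any $\nu$ of them have $O(\nu^k)$ membership patterns. So (A′)(iii) holds, with $v$ depending only on $k$.

Since $g_{i,t}=g(\cdot+c_i^\top t)$ and $\mathcal J=-\int\varphi(G)\,g'$, we have

$$
\int\psi_t(g_{i,t}-g)+\mathcal J\,c_i^\top t=c_i^\top t\int_0^1\!\!\int\big[\psi_t(z-s\,c_i^\top t)-\varphi(G(z))\big]\,g'(z)\,dz\,ds. \tag{B.4}
$$

The right-hand side is at most $M\mathcal I_g^{1/2}|c_i|\,\|F_i^+\|_*$ in absolute value. Moreover, $\pi^{-1}\mathrm E_B\sum_{i\notin B}c_ic_i^\top=I_k$. Thus (2.1) follows from (B.2) and (B.3).

Now let $\mu_3=O(1)$. Then $\mu_4\le n^{1/3}\mu_3^{4/3}=O(n^{1/3})$. For any polynomial $\chi$, linearity in the score function and (2.1) give

$$
\mathrm E\,\Delta_n(\varphi;M)\le C\mu_3\|\varphi-\chi\|+C\mu_4\,(\mathcal E(\chi)/n)^{1/2}.
$$

The last term tends to zero, and polynomials are dense in $L^2(0,1)$. $\square$

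**Proof of Proposition 2.4.** Let $G_{i,t}$ be the distribution function of $Z_i(t)$, so that $G_{i,t}(Z_i(t))=G(\varepsilon_i)$. By (A′)(i) and the triangle inequality on half-lines, $|\sqrt{G_{i,t}}-\sqrt G|\le n^{-1/2}d_i$. The same holds for $1-G_{i,t}$ and $1-G$. So (A.4) holds with $\delta_i=1+|x_i|+d_i$, and we have $\bar\mu_3=O(1)$ and $\bar\mu_4=O(n^{1/3})$.

For any function $f$ determined by $B$ and $(\varepsilon_l)_{l\in B}$, and any $i\notin B$,

$$
\Big|\int f\,(g_{i,t}-g)\Big|\le n^{-1/2}d_i\,\big(\|f(Z_i(t))\|_*+\|f(\varepsilon_i)\|_*\big). \tag{B.5}
$$

For $f=\psi_t$, both norms are at most $\|\varphi\|+\|F_i^+\|_*$. With $q=3$, (B.2) and (B.3) then give $\mathrm E\sup_t|S(t)-S(0)|\le C\|\varphi\|$. Also $|\mathbf J_n|\le C\|\varphi\|$. It therefore suffices to treat polynomial $\varphi$.

For such $\varphi$, take $q=4$ and $f=\psi_t-\varphi\circ G$. By (A.4), both norms in (B.5) are at most $\|F_i^+\|_*+Cn^{-1/2}\delta_i$. Hence $\psi_t$ may be replaced with $\varphi\circ G$ in (B.2), at a total cost $O(\bar\mu_4n^{-1/2})=o(1)$.

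Finally, write
$$g_{i,t}-g=2\sqrt g\,(\sqrt{g_{i,t}}-\sqrt g)+(\sqrt{g_{i,t}}-\sqrt g)^2 .$$
By (A′)(i), the square contributes $O(n^{-1/2})$ to $\sum_ic_i\int\varphi(G)(g_{i,t}-g)$. By (A′)(ii) and the Cauchy–Schwarz inequality, the first term contributes $-\mathbf J_nt+o(1)$, uniformly in $t$. $\square$

## Appendix C: Proofs of Propositions 2.2 and 2.3

We use two classical facts [7]. Both hold under (A)(i) when $\max_i|c_i|\to0$.

- For bounded $t_n$, the joint laws of $(\varepsilon_i-c_i^\top t_n)_i$ and $(\varepsilon_i)_i$ are mutually contiguous.
- With exact scores, $S(0)$ is asymptotically $\mathcal N(0,\|\varphi-\hat\varphi_0\|^2I_k)$.

**Proof of Proposition 2.2.** Let $v_r(t)=\pm1$ be the regressor of the observation with rank $r$ at $t$. We first show that

$$
n^{-1}\sum_rv_r(s)v_r(t)=o_{\rm P}(1)\qquad\text{for fixed }s\ne t. \tag{C.1}
$$

By contiguity and symmetry, we may take $s=0<t$. Put $\tau:=n^{-1/2}t$, and let $y_1<\dots<y_n$ be the ordered errors. Fix an integer $w\ge2$ and $u\in(0,1)$ with $g(G^{-1}(u))>0$. Let $r:=\lfloor nu\rfloor$ and $W:=\{r+1,\dots,r+w\}$.

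The empirical processes of the two samples are asymptotically equicontinuous. Hence the number $N_\pm$ of residuals $Z_i(t)\le y_r\pm\tau/2$ equals $r\pm n\tau g(G^{-1}(u))/2+o_{\rm P}(\sqrt n)$. Also $y_{r+w}-y_r=O_{\rm P}(1/n)$. So the event
$$\Omega:=\{y_{r+w}-y_r<\tau/2,\ \ N_-\le r,\ \ N_+\ge r+w\}$$
has probability tending to one.

On $\Omega$, the residuals at $t$ with ranks in $W$ lie in $(y_r-\tau/2,\,y_r+\tau/2]$. The observations whose ranks at $0$ were in $W$ have left this interval, whatever their regressors. Permuting $(v_p(0))_{p\in W}$ therefore preserves both $\Omega$ and $(v_p(t))_{p\in W}$.

Condition on the ordered errors and on $(v_p(0))_{p\notin W}$. All arrangements of $(v_p(0))_{p\in W}$ are then equally likely. On $\Omega$, the sum $\sum_{p\in W}v_p(0)v_p(t)$ has conditional variance at most $2w$, and conditional mean at most $|\sum_{p\in W}v_p(0)|$ in absolute value. The latter has expectation at most $\sqrt w$. Hence
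$$\limsup_n\mathrm E\Big|w^{-1}\sum_{p\in W}v_p(0)v_p(t)\Big|\le3w^{-1/2}.$$
This holds for almost every $u$. Integrating over $u$ and letting $w\to\infty$ proves (C.1).

For an integer $L\ge1$, let $O_L$ be the set of $\varphi\in C[0,1]$ with the following property. For some even $n\ge L$, with probability greater than $1-1/L$, the statistic $S_\varphi$ takes a value above $L$ and a value below $-L$ in each interval $[l/L,(l+1)/L]\subset[-L,L]$, $l\in\mathbb Z$. There are finitely many rank vectors for each $n$, so $O_L$ is open.

To see that $O_L$ is dense, fix a polynomial $\varphi_0$ and $\epsilon>0$. The approximate and exact scores of $\varphi_0$ differ by $O(1/n)$. So $\sup_{|t|\le L}|S_{\varphi_0}(t)|=O_{\rm P}(1)$, by Proposition 2.1.

Let $\eta_1,\dots,\eta_n$ be independent random signs. Choose a continuous $\chi$, bounded by $2$, whose approximate scores are these signs. Then $S_\chi(t)=n^{-1/2}\sum_r\eta_rv_r(t)$. By (C.1) and Lindeberg's theorem, its values at finitely many distinct points converge to independent standard normal variables.

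Take enough points in each of the intervals. Then $S_{\varphi_0+\epsilon\chi}$ has the required behavior with probability greater than $1-1/L$ for large $n$, and hence also for some fixed choice of signs. So $O_L$ is dense. By Baire's theorem, $\bigcap_LO_L$ is the required set. $\square$

**Proof of Proposition 2.3.** We may assume that $\kappa_n\le\log n$. Put $\gamma:=n^{1/4}\kappa_n^{1/2}$ and $\nu:=\lceil\sqrt n/\gamma\rceil$. For large $n$, let $\nu$ regressors equal $\gamma$ and $\nu$ equal $-\gamma$. Split the others equally between $\pm\sigma$, with one zero if $n$ is odd, where $\sigma\to1$ is determined by (A)(ii). Then $\mu_3\sim2\kappa_n$, and $\mu_q\to1$ for $0<q<3$.

Choose $y_0$ with $g(y_0)>0$, put $u_0:=G(y_0)$, and let
$$\chi_n(u):=n^{1/4}\,1\{|u-u_0|\le n^{-1/2}\},$$
so that $\|\chi_n\|^2=2$. Central order statistics are asymptotically normal. So, for each fixed $A$, the exact scores of $\chi_n$ are at least a positive multiple of $n^{1/4}$ on $|r-nu_0|\le A\sqrt n$.

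For $i$ with $x_i=\gamma$, let $t_i:=(\varepsilon_i-y_0)/c_i$, so that $Z_i(t_i)=y_0$. The events $\Omega_i:=\{|t_i|\le1\}$ are independent, and $\sum_i\mathrm P(\Omega_i)\to2g(y_0)$.

Suppose for a moment that residual $i$ equals $y_0$ and that the other residuals are i.i.d. with density $g$. Then $R_i=nu_0+O_{\rm P}(\sqrt n)$. So $c_ia_n(R_i)$, divided by $\kappa_n^{1/2}$, is positive and bounded away from zero in probability. Given $R_i$, the sum $\sum_{l\ne i}c_la_n(R_l)$ has bounded mean and variance. The statistic thus exceeds $\kappa_n^{1/4}$ with probability tending to one.

Given $\varepsilon_i$, the actual law of the other residuals at $t_i$ is contiguous to this i.i.d. law, along any sequence of values $|t_i|\le1$. Hence $\mathrm P(S_{\chi_n}(t_i)>\kappa_n^{1/4}\mid\Omega_i)\to1$, and

$$
\liminf_n\mathrm P\Big(\sup_{|t|\le1}S_{\chi_n}(t)>\kappa_n^{1/4}\Big)\ge1-e^{-2g(y_0)}=:2p_0 .
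$$

Let $O_L$ be the set of $\varphi\in L^2(0,1)$ such that $\mathrm P(\sup_{|t|\le1}|S_\varphi(t)|>L)>p_0$ for some $n\ge L$. This set is open. It is dense because, for all $\varphi_0$ and $\epsilon>0$, it contains one of $\varphi_0\pm\epsilon\chi_n$ when $n$ is large. Indeed,
$$2\epsilon\,|S_{\chi_n}|\le|S_{\varphi_0+\epsilon\chi_n}|+|S_{\varphi_0-\epsilon\chi_n}|,$$
so for large $n$ at least one of the two suprema exceeds $L$ with probability greater than $p_0-o(1)$. To obtain the strict inequality in the definition of $O_L$, replace $p_0$ there with $p_0/2$, which affects nothing else.

Baire's theorem and the tightness of $S_\varphi(0)$ complete the proof. $\square$

## Appendix D: Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1.** By Proposition 2.1, $\hat t$ and $s:=S(\hat t)$ are $O_{\rm P}(1)$. Take $M$ so large that, with probability close to one, $|\hat t|+(|s|+3)/\mathcal J\le M$ and $\Delta:=\Delta_n(\varphi;M)\le1$. On that event, for $0\le\lambda|s|\le(|s|+3)/\mathcal J$,
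$$\big|e^\top S(\hat t+\lambda s)-(1-\lambda\mathcal J)|s|\big|\le2\Delta,\qquad e:=s/|s| .$$
It follows that $|1-\hat\lambda\mathcal J|\,|s|\le2\Delta$. Since $|s-S(0)+\mathcal J\hat t|\le\Delta$, we also get $|\mathcal J\tilde t-S(0)|\le3\Delta$. Parts (i) and (ii) now follow from Proposition 2.1 and Assumption (B).

In the setting of (iii), Proposition 2.2 gives $\hat\lambda|s|=o_{\rm P}(1)$ along the subsequence. Hence $\hat{\mathcal J}\to\infty$ in probability.

For continuous $\varphi$, approximate and exact scores differ by $o(1)$, uniformly. The two statistics at $t=0$ thus differ by $o_{\rm P}(1)$. By contiguity, the same is true along any bounded deterministic sequence $t_n$. So $S(t_n)=S(0)-\mathcal Jt_n+o_{\rm P}(1)$, with $S(0)$ asymptotically normal and nondegenerate. This gives Assumption (A) of [2].

It also gives (B) for a discretized root-$n$ consistent estimator. Indeed, with probability close to one, $\hat t$ then lies in a bounded deterministic set of bounded cardinality. $\square$

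**Proof of Proposition 3.2.** We have $h(u)^2\le\mathcal I_g\,u(1-u)$. The Cauchy–Schwarz and Minkowski inequalities then bound $\|\alpha_1\|$, $\|\alpha_2\|$ and $|\beta|$ by $C\mathcal E(\varphi)^{1/2}$. With (2.1), this bounds the expected suprema of the left-hand side of (3.1), and of the first two terms on its right, by $C\mathcal E(\varphi)^{1/2}$. The Legendre partial sums of $\varphi$ converge in the seminorm $\mathcal E^{1/2}$. It is therefore enough to prove (3.1) for polynomial $\varphi$.

We use twice the following consequence of Hoeffding's inequality. If $y$ ranges over at most $n^C$ vectors of Euclidean norm at most $R$, and the $\eta_i$ are independent random signs, then

$$
\mathrm E\max_y\Big|\sum_i\eta_iy_i\Big|^2\le C'R^2\log n. \tag{D.1}
$$

Let $\hat G_t(z):=m^{-1}\#\{l\in B:Z_l(t)<z\}$, and let $|y|\le2M\max_i|c_i|=O(n^{-1/4})$. In $\hat G_t(z-y)-\hat G_0(z)$, only the errors within distance $O(n^{-1/4})$ of $z$ contribute. Since $g$ is bounded, the largest number of errors in an interval of such length has expectation $O(n^{3/4})$. As $(z,y,t)$ varies, the vector of summands takes polynomially many values. By symmetrization and (D.1), the supremum of the centered difference has second moment $O(n^{-5/4}\log n)$.

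Since $g'\in L^2$, the density $g$ is Hölder continuous of order $1/2$. So the mean of the difference is
$$-y\,g(z)+O\Big(|y|^{3/2}+n^{-3/4}+m^{-1}\Big|\sum_{l\in B}c_l\Big|\Big).$$
Taylor's formula and Lemma A.1(iv) now give, uniformly in $(z,y,t)$,

$$
\psi_t(z-y)=\varphi(G(z))+\varphi'(G(z))\big[\hat G_0(z)-G(z)-y\,g(z)\big]+O\big(\Xi+|y|^{3/2}\big). \tag{D.2}
$$

Here $\Xi$ depends only on $B$ and $(\varepsilon_l)_{l\in B}$, and $\mathrm E\,\Xi^2=O(n^{-6/5})$. Taking one-sided limits in $y$ shows that the same bound holds however ties are broken.

By (D.2), the first term of (B.1) is $O(\Xi\,|\sum_{i\notin B}c_i|)$, and the right-hand side of (B.4) equals
$$
c_i^\top t\,\Big[-\frac1m\sum_{l\in B}\alpha_2(U_l)+\frac\beta2\,c_i^\top t+O\big(\Xi+|c_i|^{3/2}\big)\Big].
$$
After multiplication by $c_i$ and summation, these error terms have expectation $O(n^{-3/5})$.

Next, put $X_i^\circ(t):=X_i(t)+(\varphi'h)(U_i)\,c_ic_i^\top t$. By (D.2) and $\sum_i|c_i|^5=O(n^{-5/4})$,
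$$\sup_t\sum_{i\notin B}|X_i^\circ(t)|^2\le C(\Xi^2+n^{-5/4}).$$
Rounding $t$ to a grid of mesh $1/n$ in the linear term changes the sums by $O(1/n)$ and leaves polynomially many vectors. Conditional symmetrization and (D.1) therefore give

$$
\mathrm E\sup_t\Big|\sum_{i\notin B}\big(X_i(t)-\mathrm E^*X_i(t)+\alpha_1(U_i)\,c_ic_i^\top t\big)\Big|=O\big(n^{-3/5}\sqrt{\log n}\big).
$$

It remains to apply $\pi^{-1}\mathrm E_B$, which recovers $S(t)-S(0)$ exactly, by Lemma A.1(iv). Since $\alpha_2$ is bounded,
$$
\pi^{-1}\mathrm E_B\Big[\sum_{i\notin B}c_ic_i^\top\,\frac1m\sum_{l\in B}\alpha_2(U_l)\Big]=\frac1n\sum_l\alpha_2(U_l)\,I_k+O(1/n).
$$
Collecting the terms proves (3.1).

For (3.2), apply (3.1) at $\hat t$ and at $\hat t+\lambda s$. Uniformly over bounded $\lambda\ge0$, the quantity $e^\top S(\hat t+\lambda s)$ equals

$$
|s|-\lambda|s|\Big[\mathcal J+n^{-1/2}e^\top\Gamma_ne-\frac{\beta}{2n^{3/2}}\sum_i(x_i^\top e)^2\,x_i^\top(2\hat t+\lambda s)\Big]+o_{\rm P}(n^{-1/2}).
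$$

It is nonnegative to the left of $\hat\lambda$, and negative at $\hat\lambda$ or at points arbitrarily close to it. The main term is continuous in $\lambda$, hence is $o_{\rm P}(n^{-1/2})$ at $\lambda=\hat\lambda$. Dividing by $\hat\lambda|s|$, which is bounded away from zero in probability, gives (3.2). $\square$
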